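# THE EQUI-ENERGY SAMPLER WITH A GROWING NUMBER OF ENERGY RINGS

Claude

*Autonomous unpublished manuscript*

The equi-energy sampler of Kou, Zhou and Wong jumps between states of similar energy, using a fixed finite family of energy rings. We determine how fine the rings may be made. Under an escape condition on the local moves, which is automatic for the original sampler, every chain converges in total variation and obeys a uniform strong law whenever the number of occupied rings at time $n$ is $o(n)$. The rings may be redrawn at every step, by any rule based on the higher-order chains, and need not converge. The order $o(n)$ is optimal: when each ring holds a fixed number of stored states, even a sampler fed with independent draws misses its target, unless the local acceptance probability is a function of the energy. The escape condition cannot be omitted, however slowly the number of rings grows.

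**1. Introduction.** A Monte Carlo method that uses only local moves has difficulty crossing the barriers between the modes of a distribution. The difficulty would largely disappear if one could replace the current state by a fresh draw with the same energy, that is, by a draw from the microcanonical distribution. The equi-energy (EE) sampler of Kou, Zhou and Wong [8] imitates this move. It runs $K+1$ chains at different temperatures, sorts the past states of each chain into $K+1$ energy rings, and lets the next colder chain jump to a stored state in its current ring. Theorem 2 of [8] asserts that each chain is ergodic with the intended limit.

The imitation is coarse. In the first example of [8], one ring covers all energies between 6.3 and 20. As states accumulate it is natural to narrow the rings, so that the jump approaches a true equi-energy move. For discrete models, one ring per energy value is suggested in [9]. Narrow rings, however, contain few states, and it is not clear how far the refinement can go before the sampler loses its target.

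The existing theory does not answer this question. Atchadé and Liu [4] questioned the proof in [8]. Andrieu, Jasra, Doucet and Del Moral [1] explained its gap and proved a strong law for two chains under a uniform minorization. Hua and Kou [7] gave a complete proof on countable spaces. Atchadé [3] and Fort et al. [5, 6] obtained limit theorems for the version with a single ring. Pillai and Smith [12] derived finite-sample bounds for fixed energy windows under curvature assumptions. Closest to the present work, Schreck, Fort and Moulines [14] treated any number of chains with smoothed, data-dependent rings under drift conditions. In their theorem the number of rings is fixed, and the boundaries must converge, with polynomially small increments. We know of no earlier convergence theorem in which the number of rings grows.

In this article we extend Theorem 2 of [8] to $o(n)$ arbitrary data-dependent rings, and show that no larger order is possible. The main observation is that a jump acts on test functions through functions of the energy whose variation is at most twice the number of occupied rings. A bounded number of steps therefore produces only test functions from a nonrandom class of entropy $o(n)$. A uniform strong law over such classes can then be passed from each chain to the next.

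Section 2 introduces these classes. Section 3 describes the sampler, proves the convergence theorem and checks its conditions in common settings. Section 4 shows that the order $o(n)$ is optimal, and Section 5 shows that the escape condition cannot be dropped. Section 6 concludes with a discussion.

**2. Functions of the energy.** Let $\mathcal X$ carry a countably generated $\sigma$-field and a $\sigma$-finite reference measure, and let $h:\mathcal X\to[H_0,\infty)$ be a measurable energy function. Given $H_0<\dots<H_K$ and $1=T_0<\dots<T_K$, let $\pi_i$ be the distribution with density proportional to $\exp\{-(h\vee H_i)/T_i\}$, which we assume integrable. The function $u\mapsto (u\vee H_{i+1})/T_{i+1}-(u\vee H_i)/T_i$ is nonincreasing, 1-Lipschitz and bounded above. Hence

$$(1)\qquad \pi_i(dx)=W_i\,\omega_i(x)\,\pi_{i+1}(dx),\qquad 0<\omega_i\le1,$$

where $W_i$ is a constant and $\log\omega_i$ is a nonincreasing 1-Lipschitz function of $h$. We write $\theta(f)=\int f\,d\theta$ and $\theta(f|D)=\theta(f1_D)/\theta(D)$. The total variation norm is the supremum over sets.

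Test functions are measurable and take values in $[0,1]$. An *$\varepsilon$-bracket* is a set $\{f:f_-\le f\le f_+\}$, where $f_\pm$ are test functions with $\pi_0(f_+-f_-)\le\varepsilon$. Call a sequence $(\mathcal F_n)$ of nonrandom classes of test functions *small* if, for every $\varepsilon>0$, each $\mathcal F_n$ is covered by a finite number $N_n(\varepsilon)$ of $\varepsilon$-brackets and $\log N_n(\varepsilon)=o(n)$. The $\pi_i$ are mutually absolutely continuous, so any of them may replace $\pi_0$ in this definition. Subexponential complexity plays a similar role in the work of Lugosi and Nobel [10] on data-driven histograms.

Let $\mathcal M(r)$ be the class of functions $\varphi\circ h$, where $\varphi:\mathbb R\to[0,1]$ has total variation at most $r$. We shall often use the following fact. A test function of the energy that is monotone on each of $R$ disjoint intervals, and zero elsewhere, belongs to $\mathcal M(2R)$.

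LEMMA 1. (a) *If $r_n=o(n)$, then $(\mathcal M(r_n))$ is small.*

(b) *Smallness is preserved by finite unions and by applying a Markov kernel that leaves some $\pi_i$ invariant. If $(\mathcal F_n^1),\dots,(\mathcal F_n^k)$ are small and $\Psi$ is Lipschitz, then the test functions of the form $\Psi(f_1,\dots,f_k)$, $f_l\in\mathcal F^l_n$, form a small sequence.*

PROOF. (a) Put $M=\lceil (r_n+1)/\varepsilon\rceil$. The quantiles of $h$ under $\pi_0$ cut the line into at most $2M$ pieces, each a single point or an open interval of probability at most $1/M$. On each piece, round the infimum of $\varphi$ down and its supremum up to multiples of $\varepsilon$, truncating at 1. The resulting bracket has size at most $r_n/M+2\varepsilon\le3\varepsilon$. There are at most $(2+1/\varepsilon)^{4M}$ such brackets.

(b) The claim for unions is clear. A $\pi_i$-invariant kernel maps a bracket into a bracket of the same $\pi_i$-size. If $f_l^-\le f_l\le f_l^+$, then $\Psi(f_1,\dots,f_k)$ differs from $\Psi(f_1^-,\dots,f_k^-)$ by at most a constant times $\sum_l(f_l^+-f_l^-)$, and the numbers of brackets multiply. □

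We say that a process $(X_n)$ obeys the *uniform law* for $\pi_i$ if, for every small sequence,

$$(2)\qquad \sup_{f\in\mathcal F_n}\Big|\frac1n\sum_{t=1}^nf(X_t)-\pi_i(f)\Big|\to0\qquad\text{a.s.}$$

This includes the strong law for every bounded measurable function. By passing to the endpoints of brackets, it suffices to check (2) for finite classes with $\log|\mathcal F_n|=o(n)$. For these we use a standard blocking argument.

LEMMA 2. *Let $(X_t)$ be a Markov chain whose $t$th transition has kernel $Q_t$. If $L$ is fixed and $\log|\mathcal F_n|=o(n)$, then*

$$\max_{f\in\mathcal F_n}\Big|\frac1n\sum_{t=1}^n\{f(X_{t+L})-Q_{t+1}\cdots Q_{t+L}f(X_t)\}\Big|\to0\qquad\text{a.s.}$$

PROOF. Along each residue class modulo $L$, the terms are martingale differences bounded by 1. By the Azuma–Hoeffding inequality, the maximum exceeds $\varepsilon$ with probability at most $2L|\mathcal F_n|\exp\{-\varepsilon^2n/(2L^2)\}$. This is summable in $n$. □

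## 3. The sampler with many rings.

3.1. *The algorithm.* Fix a jump probability $p\in(0,1)$, starting points, and local kernels $P_i$ with $\pi_iP_i=\pi_i$. Reversibility is not required. The highest-order chain $X^{(K)}$ is a Markov chain with kernel $P_K$.

For $i<K$, the *stored states* at time $n$ are the states $X_t^{(i+1)}$, $t\le n$, counted with multiplicity. Fixed burn-in periods and starting delays, as in [8], are allowed and affect none of the limits below. At time $n$ the energy axis is partitioned into intervals $I$, possibly single points, and the sets $\{h\in I\}$ are the *rings*. The partition may be any measurable function of $i$, $n$ and the paths of the chains $i+1,\dots,K$ up to time $n$. A ring is *occupied* if it contains a stored state. Let $R_n^{(i)}$ be the number of occupied rings.

The update from $x=X_{n-1}^{(i)}$ is that of [8]. If the ring $D(x)$ containing $x$ is unoccupied, the chain moves by $P_i$. Otherwise it moves by $P_i$ with probability $1-p$, and with probability $p$ it proposes a uniformly chosen stored state $y\in D(x)$. The proposal is accepted with probability

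$$\alpha(x,y)=\min\{1,\omega_i(y)/\omega_i(x)\}\ge\omega_i(y).$$

When $i$ is fixed we write $\pi,\pi',P,\omega,W$ for $\pi_i,\pi_{i+1},P_i,\omega_i,W_i$. Let $\theta_n$ be the empirical distribution of the stored states, and let $\chi$ be the indicator of the union of the occupied rings. Put $\psi_g(x)=\theta_n(\alpha(x,\cdot)g\,|\,D(x))$ on occupied rings and $\psi_g=0$ elsewhere. Given the entire paths of the higher-order chains, $X^{(i)}$ is a Markov chain with kernels

$$(3)\qquad Q_ng=(1-p\chi)Pg+p\{\psi_g+(\chi-\psi_1)g\}.$$

The function $\alpha(x,y)$ is monotone in $h(x)$ and in $h(y)$. Therefore, for every test function $g$,

$$(4)\qquad \chi,\ \psi_g,\ \chi-\psi_1\in\mathcal M(2R_n^{(i)}).$$

3.2. *The steady-state distribution.* Let $\mathcal G\subset\sigma(h)$ be a fixed $\sigma$-field containing every ring that the sampler can use. One may always take $\mathcal G=\sigma(h)$, but a smaller $\mathcal G$ makes the conditions below weaker. Define the flow out of a set by

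$$\Phi_i(B)=\int_B\pi_i(dx)P_i(x,B^c).$$

We say that $P_i$ has the *escape property on* $C\subset\mathcal X$ if there are $m\ge1$ and $\eta>0$ such that

$$(5)\qquad \max_{0\le k\le m}P_i^k(x,B^c)\ge\eta\qquad\text{for all }x\in C\text{ and all }B\in\mathcal G\text{ with }\pi_i(B)\le\eta.$$

In words, the local moves can leave any thin set of energies. They are not required to connect different modes.

THEOREM 3. *Suppose that*

(i) *$\|P_K^n(x,\cdot)-\pi_K\|_{\rm TV}\to0$ for $\pi_K$-almost every $x$ and for $x=X_0^{(K)}$,*

*and that for each $i<K$,*

(ii) *$\Phi_i(B)>0$ for every $B\in\mathcal G$ with $0<\pi_i(B)<1$;*

(iii) *$P_i$ has the escape property on $\mathcal X$;*

(iv) *$R_n^{(i)}/n\to0$ almost surely.*

*Then, for every $0\le i\le K$, the law of $X_n^{(i)}$ converges to $\pi_i$ in total variation, and $X^{(i)}$ obeys the uniform law* (2).

*Condition* (iii) *may be replaced by the following weaker condition.*

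(iii′) *There are a measurable $V:\mathcal X\to[1,\infty)$ and constants $\lambda,b\ge0$ and $\gamma\ge1$ such that $P_iV\le\lambda V+b$ and $\lambda':=(1-p)\lambda+p\gamma<1$. Almost surely, for all large $n$, $V(y)\le\gamma V(x)$ whenever $x$ and $y$ share a ring at time $n$. Finally, $P_i$ has the escape property on each set $\{V\le v\}$.*

Condition (iii) is the case $V\equiv1$, $\lambda=0$, $b=\gamma=1$ of (iii′). We therefore work under (iii′). The proof uses two lemmas, in which $i<K$ is fixed and $\Phi=\Phi_i$.

For a finite partition $\mathcal P\subset\mathcal G$, let $J_{\mathcal P}$ be the ideal jump. It proposes from $\pi'(\cdot|D(x))$, where $D(x)$ is the cell of $x$, and accepts with probability $\alpha$. On null cells it stays put. By (1), $J_{\mathcal P}$ is $\pi$-reversible, so $S_{\mathcal P}=(1-p)P+pJ_{\mathcal P}$ leaves $\pi$ invariant.

The first lemma shows that these kernels mix uniformly over all partitions. It amounts to a weak Poincaré inequality, obtained through the usual level-set argument (see [2]). The principle that ergodicity and control of small sets together give uniform mixing goes back to Doeblin; see Miclo [11] for a spectral version.

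LEMMA 4. *For every $\delta>0$ there is an $L$ such that*

$$\|S_{\mathcal P_1}\cdots S_{\mathcal P_L}f-\pi(f)\|_{L^2(\pi)}\le\delta$$

*for all test functions $f$ and all finite partitions $\mathcal P_1,\dots,\mathcal P_L\subset\mathcal G$.*

PROOF. Each $S_{\mathcal P}$ preserves means and does not increase variances. It is thus enough to show that $\pi(f^2)-\pi((S_{\mathcal P}f)^2)$ is bounded away from zero over all $\mathcal P$ and all $f$ with $\operatorname{Var}_\pi f\ge\delta^2$. Suppose instead that it tends to zero along a sequence $(f_n,\mathcal P_n)$.

For one such pair, write $S=S_{\mathcal P}$, $g=E_\pi(f|\mathcal P)$ and $\zeta(x)=\pi'(\omega|D(x))$. Since $\alpha(x,y)\ge\omega(y)$, we have $J_{\mathcal P}(x,\cdot)\ge\zeta(x)\pi(\cdot|D(x))$. Hence

$$\begin{aligned}\pi(f^2)-\pi((Sf)^2)&=\iint\pi(dx)S(x,dy)\{f(y)-Sf(x)\}^2\\&\ge(1-p)\iint\pi(dx)P(x,dy)\{f(y)-Sf(x)\}^2\\&\quad+p\int\pi(dx)\,\zeta(x)\big[\operatorname{Var}_\pi(f|D(x))+\{g(x)-Sf(x)\}^2\big].\end{aligned}$$

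The square bracket is at most 1. Also $\zeta=\pi(D)/(W\pi'(D))$ on a cell $D$, so $\pi(\zeta\le s)\le Ws$ for every partition. It follows that $f_n-g_n$ and $g_n-S_nf_n$ tend to zero in $L^2(\pi)$. Using $\pi P=\pi$, we obtain

$$\iint\pi(dx)P(x,dy)\{g_n(y)-g_n(x)\}^2\to0,\qquad \liminf_n\operatorname{Var}_\pi g_n\ge\delta^2.$$

Now

$$\int_0^1\Phi(g_n>s)\,ds=\iint\pi(dx)P(x,dy)\{g_n(x)-g_n(y)\}_+\to0,$$

whereas $\int_0^1\pi(g_n>s)\pi(g_n\le s)\,ds\ge\operatorname{Var}_\pi g_n$. Along a subsequence, we can therefore choose level sets $B_n\in\mathcal G$ with $\Phi(B_n)\to0$ and $\pi(B_n)\to\beta\in(0,1)$. We may also assume that $1_{B_n}$ converges weakly in $L^2(\pi)$ to a $\mathcal G$-measurable function $\xi$.

Since $\|P1_{B_n}-1_{B_n}\|_{L^1(\pi)}=2\Phi(B_n)$, we have $P\xi=\xi$. Thus $\iint\pi(dx)P(x,dy)\{\xi(y)-\xi(x)\}^2=0$, and all level sets of $\xi$ have zero flow. By (ii), $\xi=\beta$ almost everywhere. In other words, $\pi(A\cap B_n)\to\beta\pi(A)$ for every measurable $A$.

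Choose $C=\{V\le v\}$ with $\pi(C)>0$, take $m,\eta$ from (5), and fix $l$ with $\beta^l<\eta$. Note that $\Phi(A\cap B)\le\Phi(A)+\Phi(B)$. Intersect $l$ of the sets $B_n$, choosing their indices one after another and sufficiently large. This gives $A\in\mathcal G$ with $\pi(A)\le\eta$, $\pi(A\cap C)\ge\beta^l\pi(C)/2$ and $\Phi(A)$ arbitrarily small. But (5) and stationarity give

$$\eta\,\pi(A\cap C)\le\sum_{k=1}^m\int_A\pi(dx)P^k(x,A^c)\le m^2\Phi(A),$$

a contradiction. □

We next compare the actual and the ideal kernels over a time window of fixed length, a device also used in [1, 13]. Individual rings may be badly filled, so here the comparison holds only in $L^1(\pi)$. The escape property turns it into a bound for every starting point. By (iii′), almost surely,

$$(6)\qquad Q_tV\le\lambda'V+b\qquad\text{for all large }t.$$

LEMMA 5. *Suppose that $X^{(i+1)}$ obeys the uniform law. For every $\varepsilon\in(0,1)$ there is a nonrandom $L$ with the following property. For every small sequence $(\mathcal F_n)$, almost surely, for all large $n$,*

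$$|Q_{n+1}\cdots Q_{n+L}f(x)-\pi(f)|\le2\varepsilon V(x)\qquad\text{for all }x\in\mathcal X,\ f\in\mathcal F_n.$$

PROOF. Let $C=\{V\le(b+1)/(1-\lambda')\}$, with constants $m,\eta$ in (5). Set

$$\kappa=\frac{\eta}{8W(m+1)},\qquad c=p\kappa\eta(1-p)^m,\qquad\delta=\frac{\kappa\varepsilon\eta}{8(m+1)}.$$

Choose an integer $L_1\ge\varepsilon^{-1}\{1+(b+1)(m+(m+1)/c)\}$. Let $L_2$ be given by Lemma 4 for this $\delta$, and put $L=L_1+L_2$.

*Step 1: a class containing all iterates.* By (iv) there is a nonrandom nondecreasing sequence $1\le r_n=o(n)$ such that $R^{(i)}_n\le r_n$ eventually, almost surely. To construct it, choose increasing $n_k$ with $\mathbb P(\sup_{n\ge n_k}R^{(i)}_n/n>1/k)\le2^{-k}$. Take the running maximum of the values $1+n/k$, $n_k\le n<n_{k+1}$, and apply the Borel–Cantelli lemma.

Let $\mathcal M_n=\mathcal M(2r_{2n})$ and $\mathcal C_n^0=\mathcal F_n\cup\{1\}$. Let $\mathcal C_n^{k+1}$ consist of all test functions of the forms

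$$\varphi_1g,\qquad|g-\varphi_1|,\qquad(1-p\varphi_1)Pg+p(\varphi_2+\varphi_3g),$$

with $g\in\mathcal C_n^k$ and $\varphi_1,\varphi_2,\varphi_3\in\mathcal M_n$. These classes increase with $k$. For each fixed $k$ they form a small sequence, by Lemma 1. By (3) and (4), $Q_t$ maps $\mathcal C_n^k$ into $\mathcal C_n^{k+1}$ for $n<t\le n+L$, once $n$ is large. For these $t$ we have $\|\theta_t-\theta_n\|_{\rm TV}=O(1/n)$, so the uniform law gives

$$\Delta_n:=\max_{n<t\le n+L}\ \sup_{g\in\mathcal C_n^{L+2}}|\theta_t(g)-\pi'(g)|\to0\qquad\text{a.s.}$$

Fix paths of the higher-order chains for which these statements and (6) hold, and let $n$ be large.

*Step 2: comparison in $L^1(\pi)$.* Let $n<t\le n+L$. Let $S_t$ be the ideal kernel for the partition consisting of the rings occupied at time $t$ and the set $\{\chi=0\}$. We claim that

$$(7)\qquad\|Q_tg-S_tg\|_{L^1(\pi)}\le9W\Delta_n\qquad\text{for }g\in\mathcal C_n^{L+1}.$$

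For an occupied ring $D$, put

$$d_D=\sup_{x\in D}|(\theta_t-\pi')(\alpha(x,\cdot)g1_D)|,\qquad d_D'=|(\theta_t-\pi')(D)|.$$

For any points $x_D\in D$, the sum of $\alpha(x_D,\cdot)1_D$ over any family of occupied rings belongs to $\mathcal M_n$. Separating the rings according to the sign of the difference gives $\sum_Dd_D\le2\Delta_n$. In the same way $\sum_Dd_D'\le2\Delta_n$.

Define $\psi_g^*$ like $\psi_g$, with $\pi'$ in place of $\theta_t$. On an occupied ring with $\pi'(D)>0$, we have $|\psi_g-\psi_g^*|\le(d_D+d'_D)/\pi'(D)$. Since $\pi(D)\le W\pi'(D)$, this yields $\pi(\chi|\psi_g-\psi_g^*|)\le4W\Delta_n$. On these rings

$$|Q_tg-S_tg|\le|\psi_g-\psi_g^*|+|\psi_1-\psi_1^*|.$$

Finally, $\theta_t(\chi)=1$, so $\pi(\chi=0)\le W\Delta_n$. This proves (7).

For $f\in\mathcal F_n$, let $\tilde f=Q_{n+L_1+1}\cdots Q_{n+L}f$. Then

$$\tilde f-S_{n+L_1+1}\cdots S_{n+L}f=\sum_{t=n+L_1+1}^{n+L}S_{n+L_1+1}\cdots S_{t-1}(Q_t-S_t)Q_{t+1}\cdots Q_{n+L}f.$$

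The $S_t$ are contractions of $L^1(\pi)$. By (7) and Lemma 4, $\pi(|\tilde f-\pi(f)|)\le\delta+9WL_2\Delta_n$. Define

$$u_{L_1}=|\tilde f-\pi(f)|,\qquad u_{s-1}=Q_{n+s}u_s\quad(1\le s\le L_1).$$

All the $u_s$ lie in $\mathcal C_n^{L+1}$. By (7) and $\pi S_t=\pi$,

$$(8)\qquad\pi(u_s)\le\delta+9WL\Delta_n\le2\delta$$

for large $n$, uniformly in $f$. The quantity to be bounded in the lemma is at most $u_0(x)$.

*Step 3: most rings lead to small values of $u_s$.* For $1\le s\le L_1$, let $G_s=\{u_s\le\varepsilon\}$ and $\theta=\theta_{n+s}$. Call a ring $D$ at time $n+s$ *good* if it is occupied and

$$\theta(\omega|D)\ge2\kappa,\qquad\theta(\omega u_s|D)\le\kappa\varepsilon.$$

Let $B_s\in\mathcal G$ be the complement of the union of the good rings. Since $1_{G_s}\ge1-u_s/\varepsilon$,

$$(9)\qquad Q_{n+s}(x,G_s)\ge p\,\theta(\omega1_{G_s}|D(x))\ge p\kappa\qquad\text{for }x\notin B_s.$$

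Let $B'$ and $B''$ be the unions of the occupied rings that violate the first and the second inequality, respectively. The functions $\omega1_{B'}$, $1_{B''}$ and $\omega u_s$ lie in $\mathcal C_n^{L+2}$. Hence

$$\pi(B')=W\pi'(\omega1_{B'})\le W(2\kappa+\Delta_n),$$

$$\pi(B'')\le W\Big\{\frac{\theta(\omega u_s)}{\kappa\varepsilon}+\Delta_n\Big\}\le\frac{\pi(u_s)+W\Delta_n}{\kappa\varepsilon}+W\Delta_n.$$

The unoccupied rings have total mass at most $W\Delta_n$. By (8) and the choice of $\kappa$ and $\delta$, for large $n$ and uniformly in $f$,

$$(10)\qquad\pi(B_s)\le\frac{\eta}{2(m+1)}+O(\Delta_n)\le\frac\eta{m+1}.$$

*Step 4: arbitrary starting points.* Run a chain $Y_0=x,Y_1,\dots,Y_{L_1}$ with kernels $Q_{n+1},\dots,Q_{n+L_1}$. Let $\sigma$ be the first $s\ge1$ with $Y_s\in G_s$, and put $\sigma=\infty$ if there is none. The process $u_s(Y_s)$ is a martingale with values in $[0,1]$, so

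$$u_0(x)\le\varepsilon+\mathbb P(\sigma>L_1).$$

Suppose that $Y_s\in C$ and $s+m+1\le L_1$. By (10), we may apply (5) to $B=B_{s+1}\cup\dots\cup B_{s+m+1}$. Thus $P^k(Y_s,B^c)\ge\eta$ for some $k\le m$. By (9) and $Q_t\ge(1-p)P$, the conditional probability that $Y_{s+k+1}\in G_{s+k+1}$ is at least $c$. Therefore

$$c\sum_{s\le L_1-m-1}\mathbb P(\sigma>s,\,Y_s\in C)\le\sum_s\mathbb P(s<\sigma\le s+m+1)\le m+1.$$

The expected number of visits to $C$ before time $\sigma\wedge L_1$ is thus at most $m+(m+1)/c$. By (6), $Q_tV\le V-1+(b+1)1_C$. Summing this inequality up to time $\sigma\wedge L_1$ gives

$$E(\sigma\wedge L_1)\le V(x)+(b+1)\{m+(m+1)/c\}\le\varepsilon L_1V(x).$$

Hence $\mathbb P(\sigma>L_1)\le\varepsilon V(x)$ and $u_0(x)\le2\varepsilon V(x)$. □

PROOF OF THEOREM 3. We descend from $i=K$ to $i=0$.

For $i=K$, convergence in total variation is assumed. Put $\rho_L(x)=\|P_K^L(x,\cdot)-\pi_K\|_{\rm TV}$. By (i), the stationary chain is ergodic, so $n^{-1}\sum_{t\le n}\rho_L(X_t^{(K)})\to\pi_K(\rho_L)$ almost surely from $\pi_K$-almost every starting point. This event is shift invariant. By (i), it therefore has probability one from $X_0^{(K)}$ as well. For finite classes with $\log|\mathcal F_n|=o(n)$, Lemma 2 now bounds the upper limit in (2) by $\pi_K(\rho_L)$, which tends to zero as $L\to\infty$.

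Now let $i<K$, suppose that $X^{(i+1)}$ obeys the uniform law, and write $X=X^{(i)}$. Condition on the higher-order chains, so that (6) holds from some fixed time $\tau$ on. Condition also on $X_\tau$, and let $E^*$ denote the resulting expectation. By (6),

$$(11)\qquad\sup_{t\ge\tau}E^*V(X_t)<\infty,\qquad\limsup_tE^*V(X_t)\le b/(1-\lambda').$$

The martingale differences $\sqrt V(X_t)-Q_t\sqrt V(X_{t-1})$, $t>\tau$, have bounded second moments, so their averages tend to zero almost surely. Jensen's inequality gives $Q_t\sqrt V\le\sqrt{\lambda'V}+\sqrt b$. Consequently,

$$(12)\qquad\limsup_n\frac1n\sum_{t\le n}\sqrt{V(X_t)}\le b':=\frac{\sqrt b}{1-\sqrt{\lambda'}}\qquad\text{a.s.}$$

Fix $\varepsilon$ and take $L$ from Lemma 5. Choose nonrandom sets $A_n$ attaining the total variation distance between the law of $X_{n+L}$ and $\pi$. Apply Lemma 5 with $\mathcal F_n=\{1_{A_n}\}$. By (11), almost surely,

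$$\limsup_n|E^*1_{A_n}(X_{n+L})-\pi(A_n)|\le2\varepsilon b/(1-\lambda').$$

By Fatou's lemma for bounded sequences, the same bound holds without conditioning. Since $\varepsilon$ is arbitrary, the law of $X_n$ converges to $\pi$ in total variation.

For the uniform law, let $\mathcal E_n$ be finite classes with $\log|\mathcal E_n|=o(n)$. The classes $\mathcal F_t=\bigcup_{n\le t/\varepsilon}\mathcal E_n$ form a small sequence. By Lemma 5, for large $n$, all $t\ge\varepsilon n$ and all $f\in\mathcal E_n$,

$$|Q_{t+1}\cdots Q_{t+L}f(X_t)-\pi(f)|\le\min\{1,2\varepsilon V(X_t)\}\le\sqrt{2\varepsilon V(X_t)}.$$

Apply Lemma 2 conditionally on the higher-order chains, and use (12). The upper limit in (2) for the classes $\mathcal E_n$ is at most $\varepsilon+b'\sqrt{2\varepsilon}$. Letting $\varepsilon\to0$ along a sequence completes the induction. □

REMARK 6. Theorem 3 contains Theorem 2 of [8]. Let $\mathcal G$ be generated by the $K+1$ fixed rings, so that (iv) is trivial. The assumption in [8] that local moves connect adjacent rings gives (ii). The assumption that all rings have positive probability gives (iii), because for small $\eta$ only $B=\varnothing$ occurs in (5). Irreducibility and aperiodicity of $P_K$ give (i) for almost every starting point, and for every starting point under Harris recurrence [16]. Some such proviso on the starting point is needed already for $X^{(K)}$.

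3.3. *Practical implementation.* The proof at level $i$ uses (iv) only at levels $i$ and above. The strong law for $X^{(i+1)}$ may therefore be used to check (iv) at level $i$.

1. The choice of rings.

   Rings of equal width $\delta_n$ satisfy (iv) whenever $n\delta_n\to\infty$. Indeed, for every $E>H_0$, the number of occupied rings is at most $(E-H_0)/\delta_n+2$ plus the number of stored states with energy above $E$. A similar count covers every fixed countable family of rings. Rings cut at empirical quantiles satisfy (iv) if each holds at least $k_n$ stored states and $k_n\to\infty$, however slowly.

2. Refinement below $H_K$.

   Let $h$ be continuous on $\mathbb R^d$ with compact sublevel sets, and let each $P_i$ be a Metropolis kernel with a nondegenerate Gaussian proposal. Then (i) holds by [16], and (ii) is clear. Let $C$ and $C'$ be compact, with $\pi_i(C')\ge1/2$. For some $\epsilon>0$ we have $P_i(x,\cdot)\ge\epsilon\,\pi_i(\cdot\cap C')$ for all $x\in C$. Thus the escape property holds on compact sets.

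   Keep the last ring $\{h\ge H_K\}$ whole, and take $\mathcal G=\sigma(h\wedge H_K)$. Sets of small probability in $\mathcal G$ miss this ring, so (iii) holds. The energies below $H_K$ may then be divided into any $o(n)$ intervals, with no further condition on the tails.

3. Refinement of the whole axis.

   In the same setting, suppose that $P_iV\le\lambda V+b$ with $\lambda<1$ and $V=e^{s(h-H_0)}$, $s>0$. This is the type of drift assumed in [14]. Then (iii′) holds whenever the largest ring width tends to zero.

4. Estimation on the energy scale.

   Let $\hat\pi_n$ be the empirical distribution of $X^{(i)}$, and let $g$ be bounded. For any data-dependent partitions of the energy axis into $o(n)$ intervals $I$, Lemma 1 and (2) give
   $$\sum_I|\hat\pi_n(g1_{h\in I})-\pi_i(g1_{h\in I})|\to0\qquad\text{a.s.}$$
   Thus the energy histograms and slice averages used in Section 4 of [8] can also be refined as the run proceeds.

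**4. Rings with a fixed number of states.** We now show that (iv) cannot be relaxed, even in the favorable case where $K=1$ and $X^{(1)}$ consists of independent draws from $\pi_1$. Write $\pi=\pi_0$ and $X=X^{(0)}$. Suppose that

$$P_0(x,dy)=A(x,dy)+\{1-a(x)\}\delta_x(dy),\qquad A(x,\cdot)\ll\pi,\qquad a(x)=A(x,\mathcal X)>0.$$

This is the form of a Metropolis–Hastings kernel with a proposal density, where $A$ describes the accepted moves and $a$ is the acceptance probability. Let $U$ be a bounded interval in which the law of $h$ has no atoms. We also write $U$ for $\{h\in U\}$.

A *$k$-grouping at time $n$* divides $U$ into rings that each hold exactly $k$ of the states stored by time $n$, apart from one ring that holds at most $2k$. Its cut points depend only on the stored energies.

THEOREM 7. *Suppose that on $U$ the function $a$ is not almost everywhere equal to a function of $h$. Fix $k\ge1$, and let $n_j\to\infty$ and $L_j\to\infty$. If a $k$-grouping at time $n_j$ is used throughout $[n_j,n_j+L_j]$ for each $j$, then the law of $X_n$ does not converge to $\pi$ in total variation.*

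PROOF. Suppose that it converges. We shall show that the chain then spends too long in $U$.

Put $e(x)=(1-p)a(x)$. Given states $z=(z_1,\dots,z_k)$, consider the following auxiliary chain. From $x$ it is killed with probability $e(x)$, moves to a uniformly chosen $z_l$ with probability $p$, and otherwise stays put. Let $s_t(y;z)$ be the probability that it survives $t$ steps from $y$. This is a polynomial in $a(y),a(z_1),\dots,a(z_k)$.

Let $\nu_u$ be the conditional law of $a$ given $h=u$. By (1), it is the same under $\pi_0$ and $\pi_1$. Let $\bar s_t(y)$ be the mean of $s_t(y;z)$ when the $a(z_l)$ are independent with law $\nu_{h(y)}$.

Fix $0\le t<L$. For $y\in U$, let $F_j(y)$ be the probability, given $X^{(1)}$, that the chain placed at $y$ at time $n_j+L-t$ accepts no local move in its next $t$ steps. Put $F_j=0$ outside $U$. We claim that for every bounded $\varphi$,

$$(13)\qquad\pi(\varphi F_j)\to\pi(\varphi1_U\bar s_t)\qquad\text{in probability}.$$

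By the Glivenko–Cantelli theorem and (1), the largest $\pi$-mass of a ring in $U$ tends to zero. We may therefore ignore the exceptional ring and the at most $L$ rings that receive new states during $(n_j,n_j+L]$. For each fixed $\delta>0$ we may also ignore the boundedly many rings wider than $\delta$. In all other rings, jumps are accepted with probability at least $e^{-\delta}$. Hence in (13) we may replace $F_j(y)$ by $1_U(y)s_t(y;z(y))$, where $z(y)$ lists the states stored in the ring of $y$ at time $n_j$.

Given the stored energies, distinct rings contribute independently to the resulting integral. Its conditional variance is at most $\|\varphi\|_\infty^2\max_D\pi(D)$, which tends to zero.

For the conditional mean we use the exchangeability argument of Stone [15]. By Lusin's theorem, there is a compact set of energies $\Gamma\subset U$, with $\pi_1(h\in U\setminus\Gamma)\le\varepsilon$, on which $u\mapsto\nu_u$ is uniformly continuous for the weak topology. Draw $y\sim\pi_1$ independently of the stored states, and rank all the points that lie in $U$ by energy. Each $z_l(y)$ is within $k$ places of $y$. By exchangeability, the probability that $y\in U$ and that $y$ or some $z_l(y)$ has energy outside $\Gamma$ is at most $(2k+1)\varepsilon$. On $\{y\in U\}$, the width of the ring of $y$ tends to zero in probability. So the weak distance between $\nu_{h(z_l(y))}$ and $\nu_{h(y)}$ also tends to zero in probability. Since $s_t$ is continuous and $\pi\le W_0\pi_1$, the conditional mean converges to the right side of (13). This proves the claim.

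Let $E_t$ be the event that the step ending at time $n_j+L-t$ is an accepted local move into $U$, and that no local move is accepted in the next $t$ steps. A local move is always attempted with probability at least $1-p$, so

$$\mathbb P(E_t)\ge(1-p)\,E\int A(X_{n_j+L-t-1},dy)F_j(y).$$

Approximate the density of $A$ in $L^1(\pi\otimes\pi)$ by a finite sum of products of bounded functions. For each product, the limit of the expectation is given by (13) and the assumed convergence of $X_n$. The approximation error is at most the expectation of a fixed bounded function of $X_{n_j+L-t-1}$ with small $\pi$-integral. Since invariance gives $\pi A(dy)=a(y)\pi(dy)$, we conclude that

$$\liminf_j\mathbb P(E_t)\ge\int_Ue\,\bar s_t\,d\pi.$$

The events $E_0,\dots,E_{L-1}$ are disjoint, and each implies $X_{n_j+L}\in U$. Letting $j\to\infty$ and then $L\to\infty$ yields

$$(14)\qquad\pi(U)\ge\int_Ue(y)\sum_{t\ge0}\bar s_t(y)\,\pi(dy).$$

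It remains to compute the right side. The mean lifetime $T(y)=\sum_ts_t(y;z)$ is finite and satisfies

$$\{p+e(y)\}T(y)=1+p\bar T,\qquad \bar T=k^{-1}\sum_lT(z_l).$$

Put $q=e/(p+e)$ and $\bar q=k^{-1}\sum_lq(z_l)$. Averaging the identity $pT(z_l)=(1+p\bar T)(1-q(z_l))$ gives $1+p\bar T=1/\bar q$. Thus $e(y)T(y)=q(y)/\bar q$, and the right side of (14) equals

$$\int_UE_{h(y)}(\bar q)\,E_{h(y)}(1/\bar q)\,\pi(dy),$$

where under $E_u$ the $a(z_l)$ are independent with law $\nu_u$. By Jensen's inequality the integrand is at least 1. It exceeds 1 wherever $\nu_{h(y)}$ is not a point mass, and by hypothesis this occurs on a subset of $U$ of positive measure. This contradicts (14). □

COROLLARY 8. *Let $a$ be as in Theorem 7, and suppose that* (ii) *and* (iii) *hold. For $2^j\le n<2^{j+1}$, use a $k_j$-grouping at time $2^j$, with at most two further rings outside $U$. Then the law of $X_n$ converges to $\pi$ in total variation if and only if $k_j\to\infty$.*

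PROOF. If $k_j\to\infty$, then $R^{(0)}_n\le2^j/k_j+3=o(n)$ and Theorem 3 applies. Otherwise $k_j$ is constant along a subsequence and Theorem 7 applies. □

As an illustration, take $\mathcal X=(0,1)\times\{0,1\}$, $h(u,\sigma)=u$, $H_0=0$, $H_1=1$ and $U=(0,1)$. Let $P_0$ be the independence Metropolis–Hastings kernel with proposal density proportional to $(1+\sigma)e^{-u}$. Then $P_0(x,\cdot)\ge\frac23\pi$, so (i)–(iii) hold with $\mathcal G=\sigma(h)$. However, $a(u,0)=2/3$ and $a(u,1)=1$, so Theorem 7 applies.

Now let $r_n$ be any nondecreasing sequence with $\limsup r_n/n>0$. Choose $\varepsilon>0$ and times $n_j$ with $r_{n_j}\ge\varepsilon n_j$ and $n_{j+1}-n_j\to\infty$. On $[n_j,n_{j+1})$ use a $k$-grouping at time $n_j$, with fixed $k\ge2/\varepsilon$. This sampler eventually has at most $r_n$ occupied rings, and it does not converge to $\pi$. The order $o(n)$ in Theorem 3 is therefore optimal.

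**5. Trapping in a thin ring.** For a fixed finite family of rings of positive probability, the escape property is automatic. The next result shows that once the number of rings is unbounded, it cannot be replaced by irreducibility of the local moves.

THEOREM 9. *Let $r_n\to\infty$. There is a sampler with $K=1$ on a countable space, with fixed rings, such that $X^{(1)}$ is i.i.d., $P_0$ is reversible, irreducible and aperiodic, and almost surely $R_n^{(0)}\le r_n$ for all large $n$, but the law of $X_n^{(0)}$ does not converge to $\pi_0$.*

PROOF. Choose integers with $n_1\ge1000$, $n_{j+1}\ge2^jn_j$, and $r_n\ge j+2$ for $n\ge n_j$. Let $\mathcal X=\{o\}\cup\{y_j,z_j:j\ge1\}$. Give $o$ reference mass 1 and energy 0. Give each of $y_j$ and $z_j$ mass $1/n_j$ and energy $u_j=j/(j+1)$. Take $H_0=0$ and $H_1=1$, so that $\pi_1$ is the normalized reference measure. Its normalizing constant $Z$ lies in $[1,1.004]$, and $\pi_0(o)\ge0.996$.

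The rings are the level sets of $h$, and there is no burn-in. Define

$$P_0(o,y_j)=\frac{e^{-u_j}}{n_j},\quad P_0(y_j,o)=1,\quad P_0(o,z_j)=\frac{e^{-u_j}}{n_j^2},\quad P_0(z_j,o)=\frac1{n_j},$$

with the remaining mass on the diagonal. This kernel is $\pi_0$-reversible, irreducible and aperiodic.

The ring $\{y_l,z_l\}$ is occupied by time $n_{l-1}$ with probability at most $2n_{l-1}/n_l\le2^{2-l}$. By the Borel–Cantelli lemma, $R_n^{(0)}\le j+2\le r_n$ for $n_j\le n<n_{j+1}$ and all large $j$.

Let $F_j$ be the event that $X^{(1)}$ visits $z_j$ by time $n_j$ and does not visit $y_j$ by time $3n_j$. Then

$$\mathbb P(F_j)\to(1-e^{-1/Z})e^{-3/Z}>0.02.$$

Suppose that the law of $X_n^{(0)}$ converges to $\pi_0$. For large $j$ and all $t\in[n_j,2n_j)$, we then have $\mathbb P(F_j,X_t^{(0)}=o)\ge0.01$.

Given this event, consider the path that moves locally to $y_j$, jumps to $z_j$ and stays there until time $3n_j$. On $F_j$ every stored state in this ring equals $z_j$. The path therefore has conditional probability at least

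$$\frac{(1-p)e^{-1}}{n_j}\cdot p\cdot\Big(1-\frac1{n_j}\Big)^{2n_j}\ge\frac{p(1-p)e^{-4}}{n_j}.$$

The resulting events are disjoint for the $n_j$ values of $t$. Hence $\mathbb P(X_{3n_j}^{(0)}=z_j)\ge0.01\,p(1-p)e^{-4}$ for all large $j$. Since $\pi_0(z_j)\to0$, this is a contradiction. □

**6. Discussion.** The energy rings of the EE sampler can be refined much further than its original convergence theorem allows. If the local moves can leave thin sets of energies, any $o(n)$ rings chosen from the higher-order chains give the correct limit. In particular, the ring widths may tend to zero, so that the jump preserves the energy in the limit.

The two negative results have different causes. When a typical ring holds a fixed number of states, repeated jumps return to the same few states. The time spent in the ring then involves the reciprocal of a noisy average, and convexity biases it upward. When the escape property fails, a single badly filled ring can hold the chain for a time comparable to the length of the run.

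Several questions remain. Theorem 3 gives no rate of convergence, so it does not identify the most efficient number of rings. It does not cover rings chosen from the past of the chain that uses them. Finally, the escape property is a sufficient condition, and Theorem 9 shows only that it cannot simply be deleted.
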